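# Ballistic Transport and Arbitrary Flows in Deep Denoising Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study compositions of exactly trained Gaussian denoising autoencoders (DAEs). We ask about the *gain from depth* (how far can $L$ layers with total noise variance $t$ move the data?) and about the *continuum limit* (which flows arise as $L\to\infty$?). Sonoda and Murata describe the limit by the backward heat flow, which fixes the mean and moves a distribution on $\mathbb R^m$ by at most $\sqrt{2mt}$. We prove that the largest possible displacement has order exactly $\sqrt{mLt}$. It is attained by alternating two noise levels, however close their ratio is to one: a cloud of width $\sqrt t$ then travels a distance of order $\sqrt{Lt}$ in every coordinate. On the line, a single noise level cannot do this. The same construction shows that, for a Baire generic data distribution, *every* Lipschitz flow is a continuum limit of the composition. The noise schedule alone selects the flow.

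## 1 Introduction

A Gaussian DAE that is trained to optimality has one free parameter, the variance of its noise. Sonoda and Murata (2019) read this variance as a transport time. They train each layer on the output of the preceding one and regard the composition as an Euler scheme. Its formal limit, the *continuous DAE*, drives the data distribution by the backward heat equation. Their examples also show deep DAEs transporting mass faster than shallow ones.

In this picture, the gain from depth saturates, and the division of the total variance among many thin layers is immaterial. Their convergence argument assumes a given vector field that is continuous in time and Lipschitz in space. The fields of trained layers, however, are generated by the data and can vary on the scale of the noise.

We determine what can happen without that assumption. The main finding is a periodic chain of point masses that *crawls* when two noise levels alternate. In each layer, a certain weighted average of the displacements vanishes, but the weights depend on the noise level. A deformation made at one level and undone at the other therefore leaves a net translation. Layers of variance about $h$ advance the chain by a multiple of $\sqrt h$, whereas an Euler step has length of order $h$.

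### 1.1 Contributions of This Study

- We determine the maximal displacement, $\sqrt{mLt}$, up to absolute constants in dimension, depth and time (Theorems 2 and 7). The lower bound holds for the displacement of the mean, and for schedules arbitrarily close to uniform, with a constant depending on the closeness.
- We show that the uniform schedule is exceptional on the line: it moves any data by at most $CL^{1/4}\sqrt t$ on average (Theorem 3).
- We prove that, for generic data, every Lipschitz flow is a continuum limit (Theorem 10). The limiting transport maps are all square-integrable maps if $m\ge2$, and the nondecreasing ones if $m=1$ (Corollary 11).

### 1.2 Related Work

#### 1.2.1 How Fast Is Depth?

The composition of Gaussian DAEs is the population form of *blurring mean shift* (Fukunaga and Hostetler, 1975; Cheng, 1995). Known rates for that algorithm concern collapse to clusters. Yamasaki and Tanaka (2024) obtain such rates from an energy that increases when the bandwidth is fixed. Theorem 3 uses a localized form of their ascent argument.

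#### 1.2.2 What Is the Limit?

The same iteration is a model of Gaussian self-attention. Bruno et al. (2025) show on the sphere that smooth positive solutions of the backward heat equation solve the attention dynamics up to a vanishing residual. Smart et al. (2026) prove recovery of Gaussian priors by the continuous-depth dynamics. The closest work is by Ganguly and Sengupta (2026), who allow variable bandwidths and general data. They prove stability, identify the Gaussian limit, and exhibit atomic and singular data that do not move in the limit. Our Lemmas 1 and 8 and the padding step in Appendix B have close counterparts there, and we claim no novelty for them. We know of no earlier example of displacement that is unbounded in the depth at fixed total variance.

Universality is known for flows and transformers with freely chosen weights (Li et al., 2023; Geshkovski et al., 2024). Here each layer is dictated by its training data and one scalar.

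#### 1.2.3 Sources of the Construction

Locomotion by a nonreciprocal cycle is the idea behind Purcell's (1977) scallop theorem and the three-sphere swimmer of Najafi and Golestanian (2004). Our comparison principle resembles the no-passing rule for elastic chains (Middleton, 1992), but runs backward in depth. The category argument is the standard one for universal families (Grosse-Erdmann, 1999).

### 1.3 Background

#### 1.3.1 Composition of Gaussian DAEs

The DAE trained on a distribution $\mu$ with noise $N(0,hI)$ is the posterior mean (Alain and Bengio, 2014; Sonoda and Murata, 2019),
$$
g[\mu,h](x)=\frac{\int y\,e^{-|x-y|^2/2h}\,d\mu(y)}{\int e^{-|x-y|^2/2h}\,d\mu(y)}. \tag{1}
$$
A *schedule* is a partition $0=t_0<\dots<t_L=t$. Its variances are $h_\ell=t_\ell-t_{\ell-1}$, and its *mesh* is $\max h_\ell$. Given data $\mu_0$, we put
$$
g_\ell=g[\mu_{\ell-1},h_\ell],\qquad \mu_\ell=(g_\ell)_\sharp\mu_{\ell-1},\qquad g_{1:\ell}=g_\ell\circ\dots\circ g_1 .
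$$
This construction commutes with multiplying lengths by $\sigma$ and variances by $\sigma^2$. On a product measure, it acts coordinate by coordinate.

#### 1.3.2 Continuous DAE

Let $\mathcal P_2(\mathbb R^m)$ be the space of distributions with finite second moment. It is complete in the Wasserstein distance $W_2$. Whenever the backward heat flow $\hat\mu_t$ from $\mu_0$ exists in this space, $\mu_0=\hat\mu_t*N(0,2tI)$. Thus the continuous DAE conserves the mean, and
$$
W_2(\mu_0,\hat\mu_t)\le\sqrt{2mt}. \tag{2}
$$

### Organization of This Paper

Section 2 gives the upper bounds. Section 3 constructs the crawling chains, and Section 4 derives the lower bound. Section 5 treats the continuum limits. Three proofs are deferred to the appendices.

## 2 Speed Limits of Deep DAEs

### 2.1 General Schedules

**Lemma 1.** *For every distribution $\mu$ on $\mathbb R^m$, the map $g=g[\mu,h]$ satisfies*
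$$\int e^{|g(x)-x|^2/4h}\,d\mu(x)\le e^{9m/4}.$$

**Proof.** Take $h=1$ and let $\rho$ be the denominator of (1). By Jensen's inequality, the integral is at most $\iint e^{-|x-y|^2/4}\rho(x)^{-1}d\mu(x)\,d\mu(y)$. Fix $y$, and tile $\mathbb R^m$ by unit cubes $Q$ with vertices in $y+\mathbb Z^m$. On $Q$ we have $\rho\ge e^{-m/2}\mu(Q)$. Hence the integral in $x$ is at most
$$
e^{m/2}\Big(2\sum_{k\ge0}e^{-k^2/4}\Big)^m\le\big(e^{1/2}(2+2\sqrt\pi)\big)^m\le e^{9m/4}. \qquad\blacksquare
$$

**Theorem 2.** *For all data and all schedules, $\|g_{1:L}-\mathrm{id}\|_{L^2(\mu_0)}\le3\sqrt{mLt}$.*

**Proof.** Lemma 1 and Jensen's inequality give $\|g_\ell-\mathrm{id}\|_{L^2(\mu_{\ell-1})}\le3\sqrt{mh_\ell}$. Sum over $\ell$ and use $\sum\sqrt{h_\ell}\le\sqrt{Lt}$. ∎

### 2.2 Uniform Schedule

To attain this bound, the layers must push coherently, each by a distance comparable to the standard deviation of its noise. On the line, equal variances prevent this.

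**Theorem 3.** *There is an absolute constant $C$ such that, if $m=1$ and $h_\ell=t/L$ for all $\ell$, then every $\mu_0$ satisfies*
$$\|g_{1:L}-\mathrm{id}\|_{L^1(\mu_0)}\le CL^{1/4}\sqrt t .$$

See Appendix A for the proof.

## 3 Crawling Chains

Fix $\kappa>1$. In this section, the noise variances alternate between $1$ and $1/\kappa$. We write their inverses as $\beta_n=1$ for even $n$ and $\beta_n=\kappa$ for odd $n$.

### 3.1 Definitions

Let $r\ge32$ be large, depending on $\kappa$. A *chain* consists of positions $x=(x_j)_{j\in\mathbb Z}$ in $\mathbb R$ and masses $w_j>0$ such that
$$
|x_{j+1}-x_j-r|\le1,\qquad|\omega_j|\le3,\qquad\text{where }\omega_j:=\log(w_{j+1}/w_j).
$$
We call $x_{j+1}-x_j$ the $j$-th *gap*. The total mass may be infinite. The DAE of variance $1/\beta$ keeps the masses and moves $x_i$ to
$$
F_\beta(x)_i=\sum_jp_{ij}x_j,\qquad p_{ij}=\frac{w_je^{-\beta(x_j-x_i)^2/2}}{\sum_kw_ke^{-\beta(x_k-x_i)^2/2}} .
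$$
A chain is *periodic* if $w_{j+3}=w_j$ and $x_{j+3}=x_j+3r$. We write $\operatorname{osc}u=\sup_j u_j-\inf_j u_j$.

The next lemma says that chains are stable when the layers are run backward.

**Lemma 4.** *For large $r$, there are $C,\gamma>0$, depending on $r$ and $\kappa$, such that $F\in\{F_1,F_\kappa\}$ has the following properties.*

*(a) $\|F(x)-x\|_\infty\le r^{-3}$. For two chains with the same masses and $u=x-x'$,*
$$
F(x)_i-F(x')_i=u_i+\sum_{j\ne i}a_{ij}(u_i-u_j), \tag{3}
$$
*where $a_{ij}>0$, $a_{i,i\pm1}\ge\gamma$ and $\sum_{j\neq i}a_{ij}\le1/4$.*

*(b) If this $u$ is bounded, then $\|u\|_\infty\le\|F(x)-F(x')\|_\infty$. If both chains are periodic, then $(1+\gamma)\operatorname{osc}u\le\operatorname{osc}(F(x)-F(x'))$.*

*(c) If the gaps of $y$ are within $1/2$ of $r$, there is a unique chain $x=F^{-1}(y)$ with $F(x)=y$. It is periodic if $y$ is.*

*(d) If two chains, possibly with different masses, satisfy $|x_j-x_j'|+|\omega_j-\omega_j'|\le\varepsilon(1+|j-i|)$ for all $j$, then the images of their $i$-th points differ by at most $C\varepsilon$.*

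**Proof.** We have $p_{ij}\le\exp(3|i-j|-(r-1)^2|i-j|^2/2)$ and $|x_j-x_i|\le(r+1)|i-j|$. Thus each moment $\sum_{j\ne i}p_{ij}|x_j-x_i|^k$ is exponentially small in $r^2$, and we may differentiate termwise. For $j\ne i$,
$$
-\frac{\partial F_i}{\partial x_j}=p_{ij}\{\beta(x_j-x_i)(x_j-F_i)-1\},\qquad
\frac{\partial F_i}{\partial\log w_j}=p_{ij}(x_j-F_i). \tag{4}
$$
The expression in braces is at least $(r-1)(r-2)-1$, and $p_{i,i\pm1}\ge\frac12e^{-3-\kappa(r+1)^2/2}$. Let $a_{ij}$ be the average of $-\partial F_i/\partial x_j$ over the segment from $x'$ to $x$. Since $F$ commutes with translations, we obtain (a).

The first part of (b) follows by evaluating (3) at indices where $u$ approaches its supremum or its infimum. If $u$ has period three, a maximizing index is adjacent to a minimizing one. At these two indices, (3) is at least $\max u+\gamma\operatorname{osc}u$ and at most $\min u$, respectively. This proves the second part, in which $\gamma$ can be any lower bound for the $a_{i,i\pm1}$.

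For (c), the map $x\mapsto y+x-F(x)$ is a $\frac12$-contraction of the ball $\|x-y\|_\infty\le r^{-3}$ into itself. Periodicity follows from uniqueness. For (d), normalize $w_i=w_i'=1$ and integrate (4) along the segment in the variables $(x,\log w)$. ∎

### 3.2 Periodic Chains

For $\theta\in[0,1]$, let $w^\theta$ be the periodic masses with $(w_0,w_1,w_2)=(e^{-\theta},1,e^\theta)$. Let $\omega^\theta$ be their logarithmic ratios.

**Theorem 5.** *For large $r$ and each $\theta\in[0,1]$, there are periodic chains $\xi^n$ with masses $w^\theta$ and a number $c(\theta)$ such that*
$$
\xi^{n+1}=F_{\beta_n}(\xi^n),\qquad\xi^{n+2}=\xi^n+c(\theta),\qquad\operatorname{osc}(\xi^n_j-jr)_j\le2/r .
$$
*Moreover, $c(0)=0$ and*
$$
c(\theta)=\frac{4r\,e^{-(1+\kappa)r^2/2}}{1+2\cosh2\theta}\Big\{\sinh((\kappa+1)\theta)-\sinh((\kappa-1)\theta)-\sinh2\theta+O(1/r)\Big\}. \tag{5}
$$
*In particular, $c(1)>0$.*

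**Proof.** In this proof, implied constants depend only on $\kappa$. Put $q=e^{-r^2/2}$ and $w=w^\theta$.

*Step 1: expansion.* Since $w_0w_1w_2=1$, there is a periodic chain $z$ with gaps $r+r^{-1}\log(w_jw_{j+1})$. It satisfies $\operatorname{osc}(z_j-jr)_j\le1/r$. For $k=1,2$, let $\mathcal B_k$ be the convex set of periodic chains with $\operatorname{osc}(x-z)\le kr^{-2}$. On $\mathcal B_2$,
$$
e^{-\beta(x_{j+1}-x_j)^2/2}=q^\beta(w_jw_{j+1})^{-\beta}(1+O(1/r)), \tag{6}
$$
and points that are not adjacent contribute $O(q^{3\beta})$ to the sums defining $F_\beta(x)_i-x_i$. Using $w_{i-1}w_iw_{i+1}=1$, we find
$$
F_\beta(x)_i-x_i=\frac{rq^\beta}{w_i^2}\big\{w_{i-1}^{\beta-1}-w_{i+1}^{\beta-1}+O(1/r)\big\}. \tag{7}
$$
At $x=z$, the errors in (6) and (7) improve to $O(r^{-2})$. In particular, $F_1(z)-z=O(q/r)$.

*Step 2: existence.* Let $y\in\mathcal B_1$, $x'=F_\kappa^{-1}(y)$ and $x=F_1^{-1}(x')$. Both $x'$ and $x$ lie in $\mathcal B_2$ by Lemma 4(a). By (4) and (6), the coefficients $a_{i,i\pm1}$ of $F_1$ on $\mathcal B_2$ are at least $c_1r^2q$, with $c_1>0$ independent of $r$. Therefore, for large $r$,
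$$
\begin{aligned}
(1+c_1r^2q)\operatorname{osc}(x-z)&\le\operatorname{osc}(x'-F_1(z))\\
&\le r^{-2}+O(rq^\kappa)+O(q/r)\le r^{-2}(1+c_1r^2q).
\end{aligned}
$$
So $F_1^{-1}\circ F_\kappa^{-1}$ maps $\mathcal B_1$ into itself. By Lemma 4(b), it is a contraction modulo translations. Its fixed point gives $\xi^0\in\mathcal B_1$ and $\xi^1=F_1(\xi^0)\in\mathcal B_2$ with $F_\kappa(\xi^1)=\xi^0+c$ for some number $c$. For $\theta=0$, the fixed point is the equally spaced chain, and $c=0$.

*Step 3: speed.* For a periodic chain, put $\pi_i^\beta(x)=w_i\sum_jw_je^{-\beta(x_j-x_i)^2/2}$. Then
$$
\sum_{i=0}^2\pi_i^\beta(x)\,(F_\beta(x)_i-x_i)=\sum_{i=0}^2\sum_{j\in\mathbb Z}w_iw_j(x_j-x_i)e^{-\beta(x_j-x_i)^2/2}=0, \tag{8}
$$
because the summand is antisymmetric and invariant under $(i,j)\mapsto(i+3,j+3)$. Let $d=F_\kappa(\xi^1)-\xi^1$, so that $F_1(\xi^0)-\xi^0=c-d$. Applying (8) to both layers gives the exact identity
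$$
c\sum_{i=0}^2\pi_i^1(\xi^0)=\sum_{i=0}^2\big(\pi_i^1(\xi^0)-\pi_i^\kappa(\xi^1)\big)d_i .
$$
By (6), $\pi_i^1(\xi^0)=w_i^2+2q(1+O(1/r))$ and $\pi_i^\kappa(\xi^1)=w_i^2+O(q^\kappa)$. Substituting (7) for $d_i$ yields
$$
c=\frac{2rq^{1+\kappa}}{w_0^2+w_1^2+w_2^2}\Big\{\sum_{i=0}^2\frac{w_{i-1}^{\kappa-1}-w_{i+1}^{\kappa-1}}{w_i^2}+O(1/r)\Big\},
$$
which is (5). Finally, $\sinh(\kappa+1)>\sinh(\kappa-1)+\sinh2$ by the addition formula. ∎

We now fix $r$. Unless stated otherwise, constants may depend on $r$ and $\kappa$.

### 3.3 Slowly Varying Chains

To obtain a probability distribution, we must let the masses decay. The crawling motion is unstable, so we prescribe the output and solve backward for the data. We call $\{3k,3k+1,3k+2\}$ the $k$-th *cell*.

**Lemma 6.** *There are $\delta_0,C>0$ with the following property. Let $N\ge1$, $0\le\delta\le\delta_0$ and $\theta_k\in[0,1]$. Suppose that, for every $k$ and every $j$ in cell $k$, the masses satisfy*
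$$
|\omega_j-\omega_j^{\theta_k}|\le\delta,\qquad|\omega_{j+3}-\omega_j|\le\delta/N. \tag{9}
$$
*Then the recursion $x_j^{2N}=jr$, $x^n=F_{\beta_n}^{-1}(x^{n+1})$ defines chains $x^{2N},\dots,x^0$, and for $j$ in cell $k$,*
$$
|x_j^{2N}-x_j^0-Nc(\theta_k)|\le C(1+N\delta). \tag{10}
$$

**Proof.** We show by downward induction that all gaps are within $1/4$ of $r$. Suppose this holds for $x^{n+1},\dots,x^{2N}$. By Lemma 4, $x^n$ exists, and its gaps are within $1/2$ of $r$. The constants below do not depend on $n$, $N$ or $k$.

*Step 1: neighboring cells are alike.* The shifted positions $x^n_{j+3}-3r$ obey the same recursion with masses $w_{j+3}$. By (9) and Lemma 4(d), this change of masses alters $F$ by at most $C\delta/N$. Put $u_j^n=x_{j+3}^n-x_j^n-3r$, a bounded sequence. Lemma 4(b) gives $\|u^n\|_\infty\le\|u^{n+1}\|_\infty+C\delta/N$. As $u^{2N}=0$,
$$
\|u^n\|_\infty\le2C\delta. \tag{11}
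$$

*Step 2: each cell follows a periodic chain.* Fix $k$. Let $\bar x^n$ be the periodic extension of the three positions in cell $k$, with masses $w^{\theta_k}$. By (11), its three gaps are within $C\delta$ of the corresponding gaps of $x^n$, so it is a chain if $\delta_0$ is small. By (9) and (11),
$$
|\bar x_j^n-x_j^n|+|\omega_j^{\theta_k}-\omega_j|\le C\delta(1+|j-3k|)\qquad(j\in\mathbb Z).
$$
Lemma 4(d), applied at the three indices of the cell, gives
$$
\|F_{\beta_n}(\bar x^n)-\bar x^{n+1}\|_\infty\le C\delta. \tag{12}
$$
Let $\xi^n$ be the chains of Theorem 5 for $\theta_k$, and put $\zeta^n=\bar x^n-\xi^n$. By Lemma 4(b), $(1+\gamma)\operatorname{osc}\zeta^n\le\operatorname{osc}\zeta^{n+1}+C\delta$. Hence
$$
\operatorname{osc}\zeta^n\le\frac2r(1+\gamma)^{-(2N-n)}+\frac{C\delta}\gamma. \tag{13}
$$
The gaps of $x^n$ with indices in cell $k$ are therefore within $4/r+C\delta$ of $r$. This is at most $1/4$ for small $\delta_0$, which closes the induction.

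*Step 3: displacement.* By (3) and (12), $\|\zeta^{n+1}-\zeta^n\|_\infty\le\operatorname{osc}\zeta^n+C\delta$. Summing with (13), we get $\|\zeta^{2N}-\zeta^0\|_\infty\le C(1+N\delta)$. Since $\xi^{2N}-\xi^0=Nc(\theta_k)$, this is (10). ∎

As a by-product, *the function $c$ is Lipschitz.* Indeed, let $\delta=2|\theta-\theta'|\le\delta_0$, and apply (10) to the masses $w^\theta$, once with $\theta_k\equiv\theta$ and once with $\theta_k\equiv\theta'$. The chains $x^n$ are the same in both cases. Letting $N\to\infty$ gives $|c(\theta)-c(\theta')|\le2C\delta$.

## 4 Ballistic Transport

**Theorem 7.** *For each $\kappa>1$, there are $a_\kappa,C_\kappa,L_\kappa>0$ with the following property. Let $m\ge1$ and $t>0$, and let $L\ge L_\kappa$ be even. Take the schedule with $L$ variances $h,h/\kappa,h,h/\kappa,\dots$ that sum to $t$. Then there is $\mu_0\in\mathcal P_2(\mathbb R^m)$ such that*

1. *each of $\mu_0,\dots,\mu_L$ has covariance at most $C_\kappa tI$;*
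2. *for every $x$ in the support of $\mu_0$, every coordinate of $g_{1:L}(x)-x$ is at least $a_\kappa\sqrt{Lt}$.*

**Proof.** By taking products, we may assume $m=1$. Write $L=2N$. With $C$ as in (10), fix $\delta\in(0,\delta_0]$ such that $C\delta\le c(1)/4$. Put
$$
\alpha=\sqrt{\delta/(3N)},\qquad w_j\propto\frac{w_j^1}{\cosh\alpha j},\qquad\sum_jw_j=1 .
$$
The first two derivatives of $\log\cosh$ are bounded by one. Hence $|\omega_j-\omega_j^1|\le\alpha$ and $|\omega_{j+3}-\omega_j|\le3\alpha^2=\delta/N$. For large $N$, Lemma 6 applies with $\theta_k\equiv1$ and gives
$$
x_j^{2N}-x_j^0\ge Nc(1)/2\qquad\text{for all }j .
$$
Since $|x_j^n-x_0^n|\le(r+1)|j|$, each $\sum_jw_j\delta_{x_j^n}$ has variance at most $(r+1)^2\sum_jj^2w_j=O(\alpha^{-2})=O(N)$. Now multiply all lengths by $\sqrt h$, and note that $t/L\le h\le t/N$. ∎

The mean of these data moves by at least $a_\kappa\sqrt{mLt}$. Taking $\kappa=2$, we conclude that, for an absolute constant $a>0$ and all $m,L,t$,
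$$
a\sqrt{mLt}\ \le\ \sup_{\mu_0,\ \text{schedule}}W_2(\mu_0,\mu_L)\ \le\ 3\sqrt{mLt}. \tag{14}
$$
For odd $L$, append a layer of negligible variance and use Lemma 1. For bounded $L$, append such layers to $g[N(0,hI),h](x)=x/2$. Thus depth can beat the bound (2) for the continuous DAE by a factor of order $\sqrt L$, and by no more.

## 5 Continuum Limits of Deep DAEs

By Theorem 7, a fixed translation costs only $O(1/L)$ in total variance. By Lemma 6, different cells can be given different speeds. We combine these facts to realize arbitrary vector fields. Take $\kappa=2$.

### 5.1 Elementary Steps

We represent data by random vectors in $\mathcal H=L^2([0,1];\mathbb R^m)$, with norm $\|\cdot\|$. A layer acts by $X\mapsto g[\operatorname{law}X,h](X)$. The *states* of a schedule are its input and the outputs of its layers.

**Lemma 8.** *Each layer is a continuous map of $\mathcal H$.*

**Proof.** Let $X_n\to X$, and write $g_n,g$ for the corresponding DAEs. The map $g_n-\mathrm{id}$ is a quotient of convolutions of $\operatorname{law}X_n$ with bounded Lipschitz kernels, and the limiting denominator is positive. So $g_n\to g$ locally uniformly, and $g_n(X_n)\to g(X)$ in probability. By Lemma 1, the variables $|g_n(X_n)-X_n|^2$ are uniformly integrable. ∎

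An *elementary field* is a field $b(x)=c(\theta(x))\,\mathbf e$, where $\mathbf e$ is a unit vector and $\theta:\mathbb R^m\to[0,1]$ is Lipschitz. Such a field is bounded and Lipschitz.

**Lemma 9.** *For each elementary field $b$, there are $C_b,\eta_b>0$ with the following property. Let $0<\eta\le\eta_b$ and $\tau>0$, and let $V$ be an open neighborhood of $Y\in\mathcal H$. Then there are an input $X\in\mathcal H$ and a schedule of total variance $\tau$ such that*

*(i) the output lies in $V$;*

*(ii) every state is at distance less than $3\eta$ from $Y$;*

*(iii) $\|X-Y+\eta b(Y)\|<C_b\eta^2$.*

See Appendix B for the proof. The error falls on the input, while the output is as accurate as we wish. This allows unstable blocks to be concatenated.

### 5.2 Every Flow Is a Limit

Call a field $v_s(x)$ on $[0,t]\times\mathbb R^m$ *admissible* if it is continuous, and Lipschitz in $x$ uniformly in $s$. Its flow is defined by $\dot\varphi_s=v_s\circ\varphi_s$ and $\varphi_0=\mathrm{id}$.

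**Theorem 10.** *Fix $m\ge1$ and $t>0$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal P_2(\mathbb R^m)$ with the following property. For every $\mu_0\in\mathcal G$, every admissible field and every $\varepsilon>0$, some partition of $[0,t]$ with mesh less than $\varepsilon$ satisfies*
$$
\max_{1\le\ell\le L}\|g_{1:\ell}-\varphi_{t_\ell}\|_{L^2(\mu_0)}<\varepsilon. \tag{15}
$$

**Proof.** First let $v$ be admissible with compact support. Let $\mathcal U(v,\varepsilon)$ be the set of $\mu_0$ that admit such a partition. It is open by Lemma 8, since a $W_2$-convergent sequence can be represented by a convergent sequence in $\mathcal H$. Steps 1–3 show that it is dense.

*Step 1: decomposition of the field.* Let $\theta_0:\mathbb R^m\to[0,1]$ be Lipschitz, equal to $1$ on the unit ball and to $0$ outside a slightly larger ball. Since $c(0)=0$ and $c(1)>0$, the function $c\circ\theta_0$ has compact support and positive integral. Convolve $v_s$ with a small normalized dilate of this function, and replace the convolution by a Riemann sum. For any $\varepsilon'>0$, this gives elementary fields $b_1,\dots,b_J$ and bounded coefficients $\lambda_k$ with
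$$
\sup_{s,x}\Big|v_s(x)-\sum_{k=1}^J\lambda_k(s)b_k(x)\Big|\le\varepsilon'.
$$
We may assume $\lambda_k>0$, by including $-b_k$ along with $b_k$ and adding the same large constant to both coefficients.

*Step 2: backward construction.* Let $Z\in\mathcal H$ be arbitrary, let $n$ be large, and put $\eta=t/n$. Start with $Y_{nJ}=\varphi_t(Z)$ and $V_{nJ}=\mathcal H$. For $p=nJ,\dots,1$, write $p=(i-1)J+k$ with $1\le k\le J$. Apply Lemma 9 to $Y_p\in V_p$, with field $b_k$, step $\eta\lambda_k(i\eta)$ and total variance $\eta/J$. Call the resulting input $Y_{p-1}$ and the schedule *block $p$*. Let $V_{p-1}$ be the set of inputs for which this block satisfies (i) and (ii). It contains $Y_{p-1}$ and is open by Lemma 8.

Now run blocks $1,\dots,nJ$ from $Y_0$. They form a partition of $[0,t]$ with mesh at most $\eta$. By induction, the input of block $p$ lies in $V_{p-1}$. Its states are therefore within $O(\eta)$ of $Y_p$.

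*Step 3: comparison with the flow.* Adding (iii) over $J$ consecutive blocks gives
$$
\|Y_{(i-1)J}-Y_{iJ}+\eta\,v_{i\eta}(Y_{iJ})\|\le\varepsilon'\eta+O(\eta^2).
$$
The implied constants depend on the decomposition but not on $n$. The sequence $\varphi_{i\eta}(Z)$ obeys the same recursion with error $o(\eta)$, and the two sequences agree at $i=n$. By Gronwall's inequality,
$$
\max_i\|Y_{iJ}-\varphi_{i\eta}(Z)\|\le C_v\varepsilon'+o(1)\qquad(n\to\infty),
$$
where $C_v$ depends only on $v$ and $t$. Take $\varepsilon'$ small and then $n$ large. Then $Y_0$ is as close to $Z$ as we wish. The state at each time $t_\ell$ is close to $\varphi_{t_\ell}(Z)$, and hence to $\varphi_{t_\ell}(Y_0)$. Thus $\operatorname{law}Y_0\in\mathcal U(v,\varepsilon)$.

*Step 4: all fields at once.* Choose a sequence $v^{(j)}$ that is uniformly dense among compactly supported admissible fields. By Baire's theorem, $\mathcal G=\bigcap_{j,k}\mathcal U(v^{(j)},1/k)$ is a dense $G_\delta$ set. By Gronwall's inequality, the flow of any compactly supported admissible field is a uniform limit of flows of the $v^{(j)}$.

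For a general admissible field, multiply by a smooth cutoff that equals one on the ball of radius $R$. The resulting flows are bounded by $C(1+|x|)$, and for each $x$ they equal $\varphi_s(x)$ on all of $[0,t]$ once $R$ is large. By dominated convergence, they tend to $\varphi_s$ in $L^2(\mu_0)$, uniformly in $s$. ∎

**Corollary 11.** *Let $\mu_0\in\mathcal G$. Consider the $L^2(\mu_0)$-limits of $g_{1:L}$ along partitions of $[0,t]$ whose mesh tends to zero. If $m\ge2$, they are all the maps in $L^2(\mu_0;\mathbb R^m)$. If $m=1$, they are exactly the maps in $L^2(\mu_0)$ that are nondecreasing on a set of full measure.*

See Appendix C for the proof.

### 5.3 Examples

For one and the same $\mu_0\in\mathcal G$, different schedules converge to the identity ($v=0$), to a translation ($v$ constant), and to a dilation that spreads the data ($v(x)=x$). In the plane they also converge to a rotation, whose field is not a gradient.

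For a given compactly supported field and a given accuracy, the good set $\mathcal U(v,\varepsilon)$ is open and dense. It therefore contains finite data sets, and finite mixtures of normal distributions, arbitrarily close to any prescribed distribution.

## 6 Discussion

We asked how much depth can gain and which flows it can produce. The gain in displacement is of order $\sqrt L$, by (14). For generic data, the possible continuum limits include all Lipschitz flows, so no vector field can be assigned to the data independently of the schedule.

This phenomenon is distinct from the ill-posedness of the backward heat equation. That equation is linear, so weak limits of its solutions are again solutions, and their means are constant. The limits in Theorem 10 need not solve it at all.

Our data have structure on the scale of the noise, and the speed (5) is very small. The theorems do not contradict the calculations of Sonoda and Murata for normal data, and they do not decide convergence for a prescribed smooth density. We also leave open whether the factor $L^{1/4}$ in Theorem 3 can be removed, and whether the uniform schedule can be ballistic when $m\ge2$.

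## Appendix A. Proof of Theorem 3

Rescale so that $h_\ell=1$. We must prove the bound $CL^{3/4}$. By Theorem 2, we may assume that $L$ is large. Put $R=\sqrt L$, $K(x)=e^{-x^2/2}$ and $\phi(x)=e^{-|x-z|/R}$, where $z\in\mathbb R$. Define the local energy
$$
\mathcal E_\ell=\iint\phi(x)\phi(y)K(x-y)\,d\mu_\ell(x)\,d\mu_\ell(y).
$$
For layer $\ell$, write
$$
f=g_\ell-\mathrm{id},\quad\nu=\phi\,\mu_{\ell-1},\quad\rho=K*\nu,\quad\tilde f=\rho'/\rho,\quad D_\ell=\int\rho f^2\,d\nu .
$$

*Step 1: energy increment.* Since $\phi(x+f(x))\ge\phi(x)e^{-|f(x)|/R}$,
$$
\mathcal E_\ell\ge\iint K(x-y)\exp\Big(-\tfrac{|f(x)|+|f(y)|}R-(x-y)(f(x)-f(y))-\tfrac12(f(x)-f(y))^2\Big)d\nu\,d\nu .
$$
Use $e^s\ge1+s$. The term $\iint K(x-y)f(x)f(y)\,d\nu\,d\nu$ is nonnegative because $K$ is positive definite. With $B=|f-\tilde f|+1/R$, we obtain
$$
\mathcal E_\ell-\mathcal E_{\ell-1}\ge\int\rho\Big(2f\tilde f-f^2-\frac{2|f|}R\Big)d\nu\ge\frac{D_\ell}2-2\int\rho B^2\,d\nu .
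$$

*Step 2: localization error.* Fix $x$, and draw $y$ from $K(x-y)\,d\nu(y)/\rho(x)$. Put $U=y-x$, $W=e^{|U|}$ and $\psi=\phi(x)/\phi(y)$. Then $\tilde f(x)=\mathbb EU$ and $f(x)=\mathbb E[U\psi]/\mathbb E\psi$. Also $|U|\le W$, $|\psi-1|\le W/R$ and $1/\mathbb E\psi\le\mathbb EW$. Hence
$$
|f-\tilde f|(x)=\frac{|\mathbb E[(U-\mathbb EU)(\psi-1)]|}{\mathbb E\psi}\le\frac2R\,\mathbb EW^3,
$$
and $B(x)^2\le9\,\mathbb EW^6/L$. Divide $\mathbb R$ into unit intervals $I$. Then
$$
\int\rho B^2d\nu\le\frac9L\iint K(x-y)e^{6|x-y|}d\nu\,d\nu\le\frac CL\sum_I\nu(I)^2\le\frac{C'}L\mathcal E_{\ell-1}.
$$
So $\mathcal E_\ell\ge(1-C/L)\mathcal E_{\ell-1}+D_\ell/2$. Iterating gives
$$
\sum_\ell D_\ell\le C\mathcal E_L\le C\Big(\int\phi\,d\mu_L\Big)^2 .
$$

*Step 3: summation.* On $I$ we have $\rho\ge e^{-1/2}\nu(I)$, so $\int\phi^2\rho^{-1}d\nu\le CR$. By the Cauchy–Schwarz inequality, $\int\phi^2|f|\,d\mu_{\ell-1}=\int\phi|f|\,d\nu\le C\sqrt{RD_\ell}$. Therefore
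$$
\sum_\ell\int\phi^2|g_\ell-\mathrm{id}|\,d\mu_{\ell-1}\le C\sqrt{RL}\int\phi\,d\mu_L .
$$
Integrate over $z$, using $\int\phi^2dz=R$ and $\int\phi\,dz=2R$. The result is $\sum_\ell\|g_\ell-\mathrm{id}\|_{L^1(\mu_{\ell-1})}\le C\sqrt{RL}=CL^{3/4}$. ∎

## Appendix B. Proof of Lemma 9

Write $b=c(\theta(\cdot))\mathbf e$, and put $\delta=(12r\operatorname{Lip}\theta+1)\eta$. Choose $\eta_b\le1/2$ so small that $\delta\le\delta_0$.

*Step 1: reduction to parallel lines.* Approximate $Y$ by a random vector with finitely many values. Add a small multiple of $S\mathbf e$, where $S$ is independent of that vector and has density proportional to $1/\cosh$. This gives $Y'\in V$ with $\|Y'-Y\|\le\eta^2$. Its law lives on finitely many distinct lines $z+\mathbb R\mathbf e$, with $z\perp\mathbf e$.

On each line, its density $p_z$ is a finite positive combination of translates of one fixed dilate of $1/\cosh$. Hence $p_z'/p_z$, $p_z''/p_z$ and the ratios $p_z/p_{z'}$ are bounded. Below, $O(\cdot)$ may depend on $Y'$, $b$ and $\eta$, and refers to $N\to\infty$.

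*Step 2: a chain on each line.* Put $\sigma=\eta/N$. We use $2N$ layers with variances alternately $\sigma^2$ and $\sigma^2/\kappa$. On the line through $z$, let
$$
\theta_k=\theta(z+3kr\sigma\mathbf e),\qquad M_k=\int_{3kr\sigma}^{3(k+1)r\sigma}p_z .
$$
Distribute the mass $M_k$ over the points $z+jr\sigma\mathbf e$, for $j$ in cell $k$, in the proportions $e^{-\theta_k}:1:e^{\theta_k}$. This rounds $Y'$ to a random vector $Y_N$ with $|Y_N-Y'|\le3r\sigma$.

We check (9). The number $\log(M_k/(3r\sigma))$ differs by $O(\sigma^2)$ from the value of $\log p_z$ at the midpoint of the interval. So the first and second differences of $\log M_k$ are $O(\sigma)$ and $O(\sigma^2)$, uniformly in $k$. Also, $|\theta_{k+1}-\theta_k|\le3r\sigma\operatorname{Lip}\theta$, and the logarithms of the three normalized proportions are $2$-Lipschitz in $\theta_k$. Thus, for large $N$,
$$
|\omega_j-\omega_j^{\theta_k}|=O(\sigma)\le\delta,\qquad|\omega_{j+3}-\omega_j|\le12r\sigma\operatorname{Lip}\theta+O(\sigma^2)\le\delta/N .
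$$
Apply Lemma 6 on each line. Define $X_N$ by replacing the value $z+jr\sigma\mathbf e$ of $Y_N$ with $z+x_j^0\sigma\mathbf e$. By (10),
$$
|X_N-Y'+\eta b(Y')|\le C\delta\eta+O(\sigma).
$$
For large $N$, this gives (iii), with $C_b$ independent of $Y$, $V$ and $\tau$. If the lines evolved separately, the output would be $Y_N$, and all states would be within $2Nr^{-3}\sigma\le\eta$ of $Y_N$.

*Step 3: the lines barely interact.* Measure lengths in units of $\sigma$. The lines are then at least $dN$ apart, with $d>0$ independent of $N$. Let $\varepsilon_n$ be the supremum distance, after $n$ layers, between the true positions and those of the separate evolutions. Suppose $\varepsilon_n\le1$.

First compute the DAE at an atom from its own chain only. For $j\ne i$, the vector form of (4) is
$$
\partial F_i/\partial x_j=p_{ij}\big(I-\beta(x_j-F_i)(x_j-x_i)^\top\big).
$$
On the segment between the two configurations, $(r-3)|i-j|\le|x_j-x_i|\le(r+3)|i-j|$. So this map is Lipschitz there in the supremum norm, with a constant $C$ independent of $N$.

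Next compare atom $i$ with atom $j$ of another chain. Their mass ratio is $O(e^{3|i-j|})$. Their distance is at least $dN-2$ across the lines, and at least $r|i-j|-N-2$ along them. Summing over $j$, the other chains contribute at most
$$
w_i\,e^{O(N)}e^{-(dN-2)^2/4}\le w_i\,e^{-d^2N^2/5}
$$
to the numerator and denominator of $g(x_i)-x_i$, for large $N$. The denominator is at least $w_i$. Consequently,
$$
\varepsilon_{n+1}\le C\varepsilon_n+Ce^{-d^2N^2/5},\qquad\varepsilon_0=0 .
$$
It follows that $\max_{n\le2N}\varepsilon_n\to0$. Hence (i) and (ii) hold for large $N$.

*Step 4: padding.* The variance used so far is at most $2N\sigma^2=2\eta^2/N$. Fix a large $N$ for which a positive amount $\tau'$ of the total $\tau$ remains. By Lemma 8, the inputs satisfying (i)–(iii) for this schedule form a nonempty open set $U$. Choose $X\in U$ with finitely many values.

Put $n$ layers of variance $\tau'/n$ in front of the schedule. As long as each atom has moved less than a quarter of the initial minimum separation, one such layer moves it by at most $C'e^{-c'n}$, with $C',c'>0$ independent of $n$. The total motion is thus at most $C'ne^{-c'n}$. For large $n$, all the new states lie in $U$, and the enlarged schedule has the required properties. ∎

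## Appendix C. Proof of Corollary 11

By Theorem 10, every $L^2(\mu_0)$-limit of maps $\varphi_t$ of admissible flows is attained. These maps are closed under composition, after a change of time.

Let $m\ge2$. By density, it suffices to treat continuous $T$ such that $T-\mathrm{id}$ has compact support. Take an open cube $Q$ containing this support and its image. Cut $Q$ into small boxes by $\mu_0$-null hyperplanes. Since $Q$ minus a finite set is connected, a smooth flow supported in $Q$ can carry the centers of the boxes, one at a time, to distinct points near their images under $T$. Precede it by a flow, supported inside the boxes, that brings all but a small part of the mass of each box very close to its center. Both flows preserve $Q$ and fix its complement, so the error on the remaining mass is at most $\operatorname{diam}Q$. The composition therefore approximates $T$ in $L^2(\mu_0)$.

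Let $m=1$. The derivative of (1) is a posterior variance divided by $h$, so all compositions are nondecreasing, and their limits are nondecreasing on a set of full measure. Conversely, such a map is an $L^2(\mu_0)$-limit of constants plus positive combinations of indicators of half-lines. Replacing the indicators by smooth ramps and adding a small multiple of $x$, we reduce to smooth $T$ with $0<\inf T'\le\sup T'<\infty$. Then $\varphi_s=\mathrm{id}+(s/t)(T-\mathrm{id})$ is the flow of the admissible field $t^{-1}(T-\mathrm{id})\circ\varphi_s^{-1}$. ∎
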